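# Tight Conditional Bounds for Exact Community Identification in Dynamic Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tantipathananandh, Berger-Wolf and Kempe model dynamic communities by a coloring problem in which individuals pay for switches, absences, visits, and the number of colors they use. We determine, under a parameterized complexity assumption, how the time needed to solve it exactly depends on the number $n$ of individuals. For $T$ time steps, we give an algorithm using $2^{O(n^2\log n)}T$ operations. We prove that time $2^{o(n^2\log n)}T^{O(1)}$ is impossible unless FPT = W[SAT], which would imply FPT = W[1]. The lower bound holds for all fixed costs in which switches, visits and colors have positive price, even when everyone is always observed. Without the color cost, $2^{O(n\log n)}T$ operations suffice. We also consider the original dynamic program for one individual, which is exponential in the number of colors. When colors have positive price and a visit has positive price at most that of a switch, no subexponential algorithm can replace it unless FPT = W[1].

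**Keywords:** Dynamic Social Networks, Community Identification, Exact Algorithms, Lower Bounds.

## 1. INTRODUCTION

Many studies of social behavior follow a fixed population, such as a village or a herd, and repeatedly record who is seen with whom. The record grows for as long as the study lasts, while the population stays small. For such data, we would like algorithms whose exponential part depends only on the size of the population.

Tantipathananandh, Berger-Wolf and Kempe [13] formulated the inference of communities from such a record as an optimization problem, COMMUNITY INTERPRETATION. They proved it NP-complete and APX-hard. Their exact algorithm tries all colorings of the observed groups and then colors each individual by dynamic programming. The first stage is exponential in the length of the record, and the second in the number of colors. Later work gave approximation algorithms for the switching, absence and visiting costs [11], and extended the model to arbitrary interaction graphs [12]. We know of no earlier tight bound for exact algorithms.

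One might expect $n$ individuals to require time $2^{O(n\log n)}$ per step, since their affiliations at one moment take $O(n\log n)$ bits to describe. The color cost defeats this reasoning, because it depends on every community an individual has ever joined. We show that an optimal solution needs only $O(n^2\log n)$ bits of such history, which gives an algorithm linear in the length of the record (Section 3).

Our main result is that this much history can be forced (Section 4). For any fixed positive switching, visiting and color costs, we encode a Boolean formula on $N$ variables, of any size, using only $O(\sqrt{N/\log N})$ individuals. Hence the exponent $n^2\log n$ is optimal up to a constant factor unless FPT = W[SAT]. Some assumption of this kind is necessary, since the exponent can be improved if FPT = W[P]. For the same costs, the construction shows unconditionally that an optimal solution may need $\Theta(n^2)$ communities, even with at most two groups per time step. This gives the worst case of an effect illustrated by the Dutiful Children example of [13].

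Section 5 treats the coloring of a single individual. Its exponential running time is necessary, unless FPT = W[1], for two of the four cost settings used in [13]. It is avoidable for the other two.

Bounds of this type have traditionally rested on the Exponential Time Hypothesis, for which refutations appeared in 2026 (see [8]). We do not use it. We instead use the link between subexponential satisfiability and parameterized complexity found by Abrahamson, Downey and Fellows [1]; see also Molter [9]. Three other ingredients are borrowed. Storing information as one cell per row of a table follows Lokshtanov, Marx and Saurabh [7]. Forbidding a combination of colors by a vertex with a short list is standard in list coloring [3, 5]. Formulas are evaluated by Barrington's theorem [2]. The new step is to force a table of $\Omega(n^2)$ colors in a problem that has no lists or named colors, using only $n$ individuals.

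## 2. PRELIMINARIES

### 2.1 Problem Formulation

We use the model of [13]. There are $n$ individuals and $T$ time steps. Each step has a collection of disjoint non-empty *groups* of individuals. An individual in none of them is unobserved at that step.

An *interpretation* assigns a color to every group, and a color to every individual at every step. Groups at the same step must receive different colors. The groups of one color form a *community*. Each individual pays:

- $\alpha$ for each *switch*, a change of color between consecutive steps;
- $\beta_1$ for each *absence*, a step at which it has the color of a group that does not contain it;
- $\beta_2$ for each *visit*, a step at which it is in a group whose color differs from its own;
- $\gamma$ for each color it uses after the first.

COMMUNITY INTERPRETATION asks whether some interpretation has total cost at most a given bound $B$.

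Throughout, the four costs are fixed non-negative integers; rational costs can be scaled. The experiments in [13] use $(\alpha,\beta_1,\beta_2,\gamma)=(1,0,1,1)$, $(1,1,1,1)$, $(1,0,3,1)$ and $(1,1,3,1)$. We write $[p]=\{1,\dots,p\}$, and logarithms are to base 2.

### 2.2 Complexity Assumptions

FPT is the class of problems solvable in time $f(k)\cdot|\text{input}|^{O(1)}$, where $k$ is the parameter. Deciding whether a graph has a $k$-clique is complete for W[1]. Deciding whether a Boolean formula has a satisfying assignment with exactly $k$ true variables is complete for W[SAT], and the same question for circuits is complete for W[P]. We have [6]

$$\mathrm{FPT}\subseteq \mathrm{W}[1]\subseteq \mathrm{W}[2]\subseteq\dots\subseteq \mathrm{W[SAT]}\subseteq \mathrm{W[P]}.$$

Thus FPT ≠ W[SAT] follows from the usual assumption FPT ≠ W[1].

Algorithms are deterministic. As is customary, $o(N)$ means at most $N/\omega(N)$ for a computable, non-decreasing, unbounded $\omega$. The following lemma is known [1, 6], and we include its short proof.

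**LEMMA 1.** *If satisfiability of formulas with $N$ variables and size $S$ can be decided in time $2^{o(N)}S^{O(1)}$, then FPT = W[SAT]. If this can be done for CNF formulas, then FPT = W[1].*

PROOF. Take a formula on $\nu$ variables and a parameter $k\le\nu$. Introduce $k$ strings of $\lceil\log\nu\rceil$ new variables each. Replace the $e$-th old variable by the statement that some string names $e$, and require that the strings name $k$ distinct old variables. The result has polynomial size and $N=k\lceil\log\nu\rceil$ variables. It is satisfiable exactly when the original has a satisfying assignment with $k$ true variables.

If $\omega(N)\ge k$, then $2^{N/\omega(N)}\le 2\nu$. Otherwise $N$ is bounded by a computable function of $k$. In both cases the running time is of the FPT form.

For the second claim, let the strings name vertices of a graph. For each two of the $k$ strings, and each two values that do not name adjacent vertices, add a clause excluding these values. This CNF formula expresses the existence of a $k$-clique, and the same estimate applies. □

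We also use the *Satisfiability Hypothesis*, in the following equivalent form [8]: for no $\varepsilon>0$ can 3-SAT on $N$ variables be solved in time $2^{O(N^{1-\varepsilon})}$.

## 3. OPTIMAL COLORINGS OF SMALL POPULATIONS

### 3.1 Bounding the Number of Colors

Switches, absences and visits only compare colors at equal or consecutive steps. As far as these costs are concerned, old colors can be recycled.

**LEMMA 2.** *Every interpretation can be recolored with at most $4n$ colors without changing its switches, absences or visits.*

PROOF. Let $K_t$ be the set of colors of individuals and groups at step $t$. Then $|K_t|\le 2n$. We define injections $\psi_t:K_t\to[4n]$ in order, starting with any $\psi_1$. Let $\psi_{t+1}$ agree with $\psi_t$ on $K_t\cap K_{t+1}$, and let it map $K_{t+1}\setminus K_t$ injectively outside $\psi_t(K_t)$. Recolor step $t$ by $\psi_t$. Two colors at equal or consecutive steps are equal afterwards if and only if they were equal before. □

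Call the set $L(i)$ of colors used by individual $i$ its *list*.

**LEMMA 3.** *If $\gamma>0$, every optimal interpretation satisfies $\sum_i|L(i)|\le 4n^2$. Moreover, some optimal interpretation has all its lists inside $[4n^2]$ and all its group colors inside $[4n^2+n]$.*

PROOF. After the recoloring of Lemma 2, the lists have total size at most $4n^2$. If the total had been larger before, the recoloring would have lowered the cost.

We may therefore rename the colors occurring in lists so that they lie in $[4n^2]$. A group whose color is in no list can take any of $n$ further colors without changing the cost. Each step has at most $n$ groups, so we can keep their colors distinct. □

### 3.2 The Algorithm

The algorithm of [13] enumerates group colorings and then optimizes the lists. We reverse this order.

**THEOREM 4.** *An optimal interpretation can be found with $2^{O(n^2\log n)}T$ arithmetic operations. An interpretation whose cost exceeds the optimum by at most $4\gamma n^2$ can be found with $2^{O(n\log n)}T$ operations. In particular, the second algorithm is exact if $\gamma=0$.*

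PROOF. Fix a palette of at most $5n^2$ colors and a set of allowed colors for each individual. A single step then has at most $(5n^2)^{2n}$ admissible colorings. Form a layered graph with these colorings as nodes. Charge absences and visits to nodes, and switches to arcs between consecutive layers. A shortest path minimizes the sum of these three costs and takes $2^{O(n\log n)}T$ operations to find.

For the second claim, do this once, with palette $[4n]$ and all colors allowed. By Lemma 2, the path costs at most the optimum. The color cost adds at most $4\gamma n^2$.

For the first claim, we may assume $\gamma>0$. Enumerate all systems of non-empty lists inside $[4n^2]$ with total size at most $4n^2$. There are at most $(4n^3+1)^{4n^2}=2^{O(n^2\log n)}$ of them. For each system, compute the shortest path with palette $[4n^2+n]$ and add $\gamma\sum_i(|L(i)|-1)$. Call the result the *value* of the system.

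Each value is at least the cost of the interpretation found. By Lemma 3, some value is at most the optimum. The system of least value therefore yields an optimal interpretation. □

## 4. A MATCHING LOWER BOUND

In this section, $\alpha,\beta_2,\gamma>0$ and $\beta_1\ge0$. The lower bound holds for each of three *formats* of data:

1. Every individual is observed at every step.
2. Every step has at most two groups.
3. Every step has exactly one group. For this format we assume $\beta_1>0$.

The third is the format of the Southern Women data studied in [13]. The condition on $\beta_1$ is needed there, since otherwise a single color gives cost zero.

**THEOREM 5.** *Fix $\alpha,\beta_2,\gamma>0$, $\beta_1\ge 0$, and one of the three formats. There is a polynomial-time reduction from formula satisfiability to COMMUNITY INTERPRETATION in that format which maps a formula with $N$ variables to an instance with $n^2\log n=\Theta(N)$.*

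We first reduce from an auxiliary interval coloring problem. We then use it to store an assignment in the lists, and finally to evaluate the formula.

### 4.1 Scripts

A *script* on a set $V$ of individuals is a finite collection of *threads*. Each thread has a time interval, a set of *members* in $V$, and one member designated as its *carrier*. All interval endpoints are distinct. We require that when two threads overlap in time, the carrier of one is not a member of the other.

The *load* $\ell(v)$ is the largest number of simultaneously open threads that have $v$ as a member. Consider a coloring of the threads in which overlapping threads get different colors. Let $L(v)$ now denote the set of colors of the threads containing $v$. Clearly $|L(v)|\ge\ell(v)$. The coloring is a *solution* if $|L(v)|=\ell(v)$ for every $v$.

**LEMMA 6.** *From a script one can construct in polynomial time an instance with $|V|+2$ individuals, in any of the three formats, and a bound $B$, such that cost at most $B$ is achievable if and only if the script has a solution. Every interpretation of cost at most $B$ has, among its group colors, all the colors of some solution.*

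PROOF. Add two individuals, the *guards*. We describe a sequence of partitions of all individuals, called *snapshots*. The part containing the guards is *home*. Initially everyone is at home.

Go through the script in time order. When a thread opens, its carrier leaves home and forms a new part. Each other member in turn then moves from home to this part and back. When the thread closes, its carrier returns home. The requirement on carriers ensures that all members are at home when the thread opens. Each *move* takes one individual out of home or into it, and produces a new snapshot.

Let $\Lambda=\sum_v\ell(v)$. Run the whole script $\gamma\Lambda+1$ times, let $\mu$ be the total number of moves, and put

$$B=\alpha\mu+\gamma\Lambda .$$

Display each snapshot for $B+1$ consecutive *rounds*. In format 1, a round is one step showing all parts as groups. In format 2, it has one step for each pair of parts, or a single step if there is only one part. In format 3, it has one step for each part. The number of steps is polynomial in the size of the script.

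Suppose the script has a solution. Give home a new color, and give every other part the color of its thread. Let every individual, observed or not, hold the color of its part in the current snapshot. There are no visits or absences, and each move causes one switch. Each $v\in V$ uses $\ell(v)+1$ colors, and each guard uses one. The cost is $B$.

Conversely, take an interpretation of cost at most $B$. Since costs are integers, every snapshot has a round that contains no switch and incurs no absence or visiting cost. Select one such round for each snapshot.

In a selected round, two individuals have the same color exactly when they are in the same part. Indeed, members of a part have the color of its group, since $\beta_2>0$. In formats 1 and 2, different parts have different colors because they are shown together. In format 3, equal colors would cause an absence.

Now compare the selected rounds before and after a move of $v$. In one of them $v$ has the color of both guards, and in the other it has the color of neither. So either $v$ changes color or both guards do. In particular, each move accounts for at least one switch. Call the move *clean* if only one individual has different colors in the two rounds. That individual must be $v$.

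Every move that is not clean accounts for an additional switch. There are thus at most $\gamma\Lambda/\alpha\le\gamma\Lambda$ such moves, and some run of the script has only clean moves.

In this run, the guards keep one color, and every carrier keeps one color while its thread is open. Give the thread that color, which is also the color of a group. Overlapping threads get different colors, none of them the guards' color. Each $v\in V$ holds the guards' color at the start of the run, and holds every color of $L(v)$ at some point in it. Hence

$$\alpha\mu+\gamma\sum_v|L(v)|\le B=\alpha\mu+\gamma\sum_v\ell(v).$$

Since $\gamma>0$ and $|L(v)|\ge\ell(v)$, equality holds for every $v$. □

### 4.2 Forcing a Table of Colors

Fix $p\ge2$. Let $Z$ be the disjoint union of two sets $Z_0,Z_1$ of five elements each. The intended colors are the elements of $Z$ and the cells $(a,b)$ of a $p\times p$ table. Write $R_a$ for row $a$ and $Q_b$ for column $b$. The individuals are as follows, with $a,b,i\in[p]$.

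| Individual | Intended list | Size |
|---|---|---|
| $z_Y$, for $\emptyset\ne Y\subseteq Z$ | $Y$ | $\lvert Y\rvert$ |
| $r_{a,Y}$, for $Y\subseteq Z$ | $R_a\cup Y$ | $p+\lvert Y\rvert$ |
| $q_{b,Y}$, for $Y\subseteq Z$ | $Q_b\cup Y$ | $p+\lvert Y\rvert$ |
| $s_i$ | $\{(a,x_{i,a}):a\in[p]\}$ | $p$ |

Here $x\in[p]^{p\times p}$ is an arbitrary array. Each *selector* $s_i$ picks one cell in each row, so the selectors together store $p^2\log p$ bits. Counting the guards, there are $n=2049p+1025$ individuals. We do not optimize the constants.

A *test* is a set of threads that are all open at a common moment and overlap no other thread. The *frame* is the script consisting of the following tests, one after another.

**Row tests.** For each ordered pair $a\neq a'$, there is a test with $2p+10$ threads:

- For each $b$, a thread with carrier $q_{b,\emptyset}$, whose other members are all the $r_{a,Y}$. Its intended color is $(a,b)$.
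- For each $b$, a thread with carrier $q_{b,Z}$, whose other members are all the $r_{a',Y}$. Its intended color is $(a',b)$.
- For each $y\in Z$, a thread with carrier $z_{\{y\}}$, whose members are all the $z_Y$, $r_{a,Y}$ and $r_{a',Y}$ with $y\in Y$. Its intended color is $y$.

**Column tests.** These are the same, with rows and columns exchanged and the letters $r$ and $q$ exchanged.

**Selector tests.** For each $i$, there is a test with $p$ threads. The $a$-th has carrier $r_{a,\emptyset}$ and one other member, $s_i$. Its intended color is $(a,x_{i,a})$.

Each carrier belongs to only one thread of its test, so the frame is a script. The load of every individual equals the size of its intended list.

**LEMMA 7.** *For every array $x$, the intended colors form a solution of the frame. Conversely, up to renaming colors, every solution has the intended lists for some $x$.*

PROOF. The intended colors are distinct within each test, and each lies in the intended list of every member of its thread. This proves the first claim.

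For the converse, take any solution. The list of $z_{\{y\}}$ has a single color, which we name $y$. Every thread carried by $z_{\{y\}}$ has this color. Any row test shows that these ten colors are distinct and that $L(z_Y)=Y$.

Put $\hat R_a=L(r_{a,\emptyset})$ and $\hat Q_b=L(q_{b,\emptyset})$. These sets have size $p$. In the row test for $(a,a')$, the first $p$ threads contain $r_{a,\emptyset}$ and have distinct colors, so their colors are exactly $\hat R_a$. Likewise, the next $p$ threads have the colors $\hat R_{a'}$. Hence $\hat R_a$, $\hat R_{a'}$ and $Z$ are pairwise disjoint.

The same test gives $L(r_{a,Y})\supseteq \hat R_a\cup Y$, and equality follows by comparing sizes. By symmetry, the sets $\hat Q_b$ are disjoint from each other and from $Z$, and $L(q_{b,Y})=\hat Q_b\cup Y$.

In the row test for $(a,a')$, the thread carried by $q_{b,\emptyset}$ has a color in $\hat R_a\cap\hat Q_b$. So the $p$ disjoint sets $\hat Q_b$ all meet the $p$-element set $\hat R_a$. Each intersection is therefore a single color, which we name $(a,b)$. With these names, $\hat R_a=R_a$ and $\hat Q_b=Q_b$.

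Finally, the selector test shows that the $p$-element list $L(s_i)$ meets every row. It thus consists of one cell from each row. □

**COROLLARY 8.** *For $\alpha,\beta_2,\gamma>0$ and each of the three formats, there are instances with arbitrarily large $n$ in which every optimal interpretation has $\Omega(n^2)$ communities. Every instance has an optimal interpretation with at most $4n^2+n$ communities.*

PROOF. Apply Lemma 6 to the frame. By Lemma 7, the optimum is at most $B$, and every interpretation of such cost has at least $p^2$ group colors. The upper bound is Lemma 3. □

### 4.3 Evaluating a Formula

We use Barrington's theorem [2], combined with formula balancing [10], in the following form. From a formula one can construct in polynomial time a program with five states, including a start state and an accepting state, and a sequence of $J\ge1$ instructions. Each instruction reads one variable and, depending on its value, applies one of two given maps to the state. The final state is the accepting state exactly when the formula is true.

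PROOF OF THEOREM 5. Let $p\ge2$ be the least power of two with $p^2\log p\ge N$. Then $p^2\log p=\Theta(N)$, and so $n^2\log n=\Theta(N)$. Identify $[p]$ with the strings of $\log p$ bits, and assign each variable its own bit of the array $x$.

Represent the state after $j$ instructions by an element of $Z_{j\bmod 2}$. Instruction $j$ then reads some entry $x_{i,a}$ and takes state $u$ to a state $\delta_j(x_{i,a},u)$. Let $u_{\rm start}\in Z_0$ and $u_{\rm acc}\in Z_{J\bmod 2}$ represent the start and accepting states.

We extend the frame by further threads. The *state thread* $\Theta_j$, for $0\le j\le J$, has carrier $z_{Z_{j\bmod2}}$. The thread $\Theta_0$ has the additional member $z_{\{u_{\rm start}\}}$, and $\Theta_J$ has the additional member $z_{\{u_{\rm acc}\}}$. State threads have no other members.

After the frame, open $\Theta_0$. Then do the following for $j=1,\dots,J$, where $x_{i,a}$ is the entry read by instruction $j$.

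1. Open $\Theta_j$.
2. Open a *reader*, with carrier $r_{a,\emptyset}$ and other member $s_i$.
3. Go through all $b\in[p]$, $u\in Z_{(j-1)\bmod2}$ and $u'\in Z_{j\bmod2}$ with $u'\ne\delta_j(b,u)$. For each triple, open and then close a *check*, with carrier $q_{b,Z}$ and other member $r_{a,\{u,u'\}}$.
4. Close the reader and $\Theta_{j-1}$.

Finally, close $\Theta_J$.

Overlapping new threads have disjoint member sets. The result is therefore a script, of polynomial size, with the same loads as the frame. A solution must thus restrict to a solution of the frame, and the new threads cannot enlarge any list. By Lemma 7, a solution exists if and only if, for some $x$, each new thread can be given a color from the intended lists of all its members, with overlapping threads colored differently.

For a given $x$, the available colors are as follows.

- The thread $\Theta_j$ can take any color in $Z_{j\bmod2}$, except that $\Theta_0$ must take $u_{\rm start}$ and $\Theta_J$ must take $u_{\rm acc}$.
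- The reader must take $(a,x_{i,a})$.
- The check for $(b,u,u')$ can take any color in
$$(Q_b\cup Z)\cap(R_a\cup\{u,u'\})=\{(a,b),u,u'\}.$$

This check overlaps only the reader, $\Theta_{j-1}$ and $\Theta_j$. It has no free color exactly when $x_{i,a}=b$, $\Theta_{j-1}$ has color $u$, and $\Theta_j$ has color $u'$. So all checks of instruction $j$ can be colored exactly when the colors of $\Theta_{j-1}$ and $\Theta_j$ obey that instruction.

Hence the script has a solution if and only if the program accepts some $x$, that is, if and only if the formula is satisfiable. Lemma 6 completes the reduction. □

### 4.4 Time Complexity

**THEOREM 9.** *Fix $\alpha,\beta_2,\gamma>0$ and $\beta_1\ge0$. The following hold for COMMUNITY INTERPRETATION, and also for its restriction to any of the three formats.*

*(a) Unless FPT = W[SAT], it cannot be solved in time $2^{o(n^2\log n)}T^{O(1)}$.*

*(b) Under the Satisfiability Hypothesis, it cannot be solved in time $2^{O(n^{2-\varepsilon})}T^{O(1)}$ for any $\varepsilon>0$.*

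*(c) If FPT = W[P], it can be solved in time $2^{o(n^2\log n)}T^{O(1)}$.*

PROOF. By Theorem 5, an algorithm as in (a) would decide formula satisfiability in time $2^{o(N)}S^{O(1)}$, and Lemma 1 applies.

For (b), we may assume $\varepsilon<1$. A 3-CNF formula without repeated clauses has size polynomial in $N$, and the reduction gives $n=O(\sqrt N)$. We would thus solve 3-SAT in time $2^{O(N^{1-\varepsilon/2})}$.

For (c), we use the following theorem [1, 6]: if FPT = W[P], then satisfiability of circuits with $N$ inputs and size $S$ can be decided in time $2^{o(N)}S^{O(1)}$. A list system in the proof of Theorem 4 is described by $N=O(n^2\log n)$ bits. Whether its value is at most $B$ can be decided in time $2^{O(n\log n)}T^{O(1)}$, and so by a circuit constructible within a bound of the same form. Apply the theorem to this circuit. □

## 5. INDIVIDUAL COLORING

Suppose now that the group colors are given, and we seek the cheapest coloring of one individual. As in [13], let $C$ consist of the colors of its groups together with a *blank* color that no group has. The dynamic program of [13] takes time $O(T|C|^22^{|C|})$.

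Charging for each label used is known to make labeling problems NP-hard when each position may favor many labels [4]. Here each step favors only one color, so the covering constraints have to come from the switching cost.

In HITTING SET, we are given a family $\mathcal F$ of non-empty subsets of a universe $U$. We seek the least size $\tau$ of a set that meets all of them.

**THEOREM 10.** *Fix $0<\beta_2\le\alpha$, $\gamma>0$ and $\beta_1\ge0$. HITTING SET reduces in polynomial time to individual coloring with $|C|\le|U|+2$. Hence individual coloring is NP-hard, and it cannot be solved in time $2^{o(|C|)}T^{O(1)}$ unless FPT = W[1].*

PROOF. Each step has one group, which contains the individual, so there are no absences. We describe the sequence of group colors.

Put $\rho=2\alpha+\gamma$. For each $F\in\mathcal F$, form a *block* of $\rho$ consecutive *passes*, each listing the elements of $F$ once. Before, between and after the blocks, place *separators*. Each consists of $1+\rho\sum_F|F|$ steps of a color $z\notin U$. Let

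$$w_F=2\alpha+\beta_2\rho(|F|-1).$$

We claim that the optimum is $\sum_F w_F+\gamma\tau$.

For the upper bound, take a minimum hitting set. Hold $z$ on the separators. On the block of $F$, hold an element of $F$ from the hitting set. This costs $w_F$ for the block and at most $\gamma\tau$ for colors.

For the lower bound, take an optimal coloring. It holds $z$ somewhere in each separator, since otherwise holding $z$ throughout would be cheaper. Mark one such step in each separator. Consider the stretch between the two marks around the block of $F$. Let $h$ be the number of maximal intervals of constant color in this stretch whose color lies in $F$.

If $h=0$, the visits in the block cost $\beta_2\rho|F|\ge w_F+\gamma$.

If $h\ge1$, the stretch contains at least $h+1$ switches. The $h$ disjoint intervals and the $\rho$ disjoint passes form at most $h+\rho-1$ intersecting pairs. Each pair contains at most one step that is not a visit. The stretch therefore costs at least

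$$\alpha(h+1)+\beta_2\bigl(\rho|F|-h-\rho+1\bigr)=w_F+(h-1)(\alpha-\beta_2)\ge w_F .$$

Let $H\subseteq U$ be the set of elements used as colors, and let $d$ be the number of sets that $H$ misses. The total cost is at least $\sum_Fw_F+\gamma(|H|+d)$. Adding one element of each missed set to $H$ gives a hitting set, so $|H|+d\ge\tau$. This proves the claim.

Finally, given a CNF formula on $N$ variables, let $U$ be its $2N$ literals. Let $\mathcal F$ consist of the clauses and the $N$ complementary pairs. Then $\tau=N$ exactly when the formula is satisfiable, and Lemma 1 applies. □

The reduction adds only two colors. Lowering the base 2 of the dynamic program would therefore lower it equally for HITTING SET with sets of unbounded size. When visits are expensive, however, the exponential factor disappears.

**THEOREM 11.** *If $\beta_2\ge2\alpha+\gamma$, individual coloring can be solved in polynomial time.*

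PROOF. An individual that is never observed has cost zero, so assume otherwise. Recoloring a visit with the color of the visited group saves at least $\beta_2$. It adds at most two switches and one color, and no absence. So some optimal coloring has no visits, and it uses every non-blank color of $C$.

Replacing all colors outside $C$ by the blank does not increase its cost. The color cost then depends only on whether the blank is used. We run one shortest path computation with the blank allowed and charged for, and one with it forbidden, fixing the color at observed steps in both. The cheaper result is optimal. □

Theorem 10 covers the settings $(1,0,1,1)$ and $(1,1,1,1)$ of [13]. Theorem 11 covers $(1,0,3,1)$ and $(1,1,3,1)$.

## 6. CONCLUSIONS

For positive switching, visiting and color costs, and among algorithms polynomial in the length of the record, the best dependence on the population size is $2^{\Theta(n^2\log n)}$, unless FPT = W[SAT]. The color cost is responsible for this exponent. It contributes only $O(n^2)$ to the optimum, and an additive error of that order can be achieved with exponent $O(n\log n)$. The constants in our construction are large, so the lower bound is asymptotic and says little about particular small data sets.

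Several questions remain. We have not proved a matching lower bound for $\gamma=0$, or classified individual coloring when $\alpha<\beta_2<2\alpha+\gamma$. It would also be interesting to find the best running time for additive errors between zero and $n^2$.
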